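# Two lower estimates for greedy approximation from finitely many subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Pure Greedy Algorithm in a real Hilbert space for dictionaries formed by the unit spheres of $K$ closed subspaces, applied to elements of the sum of these subspaces. Let $\alpha_K$ be the best exponent in the rate of convergence that is valid for all such dictionaries, and let $\alpha=0.182\ldots$ be the known best exponent for general dictionaries. We prove two lower estimates for the error. The first gives $\alpha_K\le\alpha+C(\ln K)^3/K$ for large $K$, and the second gives $\alpha_3<1/2$. We also prove $\alpha_K\ge\alpha+c/K$, so the first estimate gives the right order of $\alpha_K-\alpha$ up to the logarithmic factor.

## 1. Introduction

This paper continues the study of lower estimates in [L1], [T], [LT], [L2] and [KS]. Sections 2 and 3 contain a construction with a large number of subspaces, Section 4 shows that it is nearly optimal, and Section 5 treats three subspaces.

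Let $H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors whose span is dense in $H$.

**Pure Greedy Algorithm (PGA).** *Put $f_0:=f$. Given $f_m$, choose $g\in\mathcal D$ with the largest value of $|\langle f_m,g\rangle|$ and put*
$$f_{m+1}:=f_m-\langle f_m,g\rangle g .$$

Thus $f_m=f-G_m(f,\mathcal D)$ is the error of the $m$th greedy approximant. We write $|f|_{\mathcal A_1(\mathcal D)}$ for the least $M$ such that $f$ lies in the closed convex hull of $\pm M\mathcal D$. The class $\mathcal A_1(\mathcal D)$ consists of those $f$ for which such an $M$ exists.

The estimate
$$\|f_m\|\le C|f|_{\mathcal A_1(\mathcal D)}m^{-\beta}\tag{1.1}$$
was obtained for all dictionaries with $\beta=1/6$ in [DT] and with $\beta=11/62$ in [KT]. Sil'nichenko [S] obtained it with $\beta=\alpha$, where
$$\alpha:=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,\qquad (1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma,\qquad 1.1<\gamma<1.2 .\tag{1.2}$$

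In the opposite direction, one looks for $\mathcal D$ and a nonzero $f\in\mathcal A_1(\mathcal D)$ with
$$\|f_m\|\ge c|f|_{\mathcal A_1(\mathcal D)}m^{-\beta},\qquad m=1,2,\dots\tag{1.3}$$
Livshitz [L1] gave an example with $\beta<1/2$, and Theorem 1.1 of [T] gives $\beta=1/3$. The exponent was lowered to $0.27$ in [LT] and to $0.1898$ in [L2]. Klusowski and Siegel [KS] reached every $\beta>\alpha$. By (1.1), no exponent below $\alpha$ is possible. We strengthen (1.3) in another respect, by restricting the dictionary.

We call $\mathcal D$ a *$K$-subspace dictionary* if it is the union of the unit spheres of closed subspaces $V_1,\dots,V_K$. Let $P_i$ be the orthogonal projection onto $V_i$. The PGA then takes the form
$$f_{m+1}=f_m-P_{i_m}f_m,\qquad \|P_{i_m}f_m\|=\max_i\|P_if_m\|.\tag{1.4}$$
This is the method of remotest projections onto the subspaces $V_i^\perp$, and $\mathcal A_1(\mathcal D)=V_1+\dots+V_K$ (see [BK]). Let $\alpha_K$ be the supremum of those $\beta$ for which $\|f_m\|=O(m^{-\beta})$ for all $K$-subspace dictionaries, all $f\in\mathcal A_1(\mathcal D)$ and all realizations of (1.4).

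Borodin and Kopecká proved that $\alpha_2=1/2$ and asked how far the general estimate can be refined when $K\ge3$ [BK, Theorem 3 and Problem 2]. An upper estimate of the error for $K=3$ is given in [BB]. If the subspaces are used in cyclic order, the error is $O(m^{-1/2})$ for every $K$ [RZ]. The examples cited above use a new direction at each step and give no lower estimate for (1.4) with fixed $K$. Our main result is the following.

**Theorem 1.1.** *There are absolute constants $C$ and $K_0$ with the following property. For each $K\ge K_0$ there exist a Hilbert space, a $K$-subspace dictionary $\mathcal D$ and a nonzero linear combination $f$ of two elements of $\mathcal D$ such that the residuals of the PGA are uniquely determined and*
$$\|f_m\|\ge c(K)\,|f|_{\mathcal A_1(\mathcal D)}\,m^{-\alpha-C(\ln K)^3/K},\qquad m\ge1,$$
*where $c(K)>0$.*

Letting $K\to\infty$, we recover the theorem of [KS], which is not used in the proof. The next theorem shows that the dependence on $K$ is nearly exact.

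**Theorem 1.2.** *There is an absolute constant $c>0$ such that for any $K$-subspace dictionary, any $f\in\mathcal A_1(\mathcal D)$ and any realization of the PGA we have*
$$\|f_m\|\le C(K)\,|f|_{\mathcal A_1(\mathcal D)}\,m^{-\alpha-c/K},\qquad m\ge 1 .$$

Hence
$$\frac cK\le\alpha_K-\alpha\le\frac{C(\ln K)^3}{K},\qquad K\ge K_0.\tag{1.5}$$

Our second lower estimate shows that the rate $m^{-1/2}$ is lost as soon as there are three subspaces.

**Theorem 1.3.** *There exist $\beta<1/2$, a $3$-subspace dictionary $\mathcal D$ and a nonzero $f\in\mathcal A_1(\mathcal D)$ such that (1.3) holds with some $c>0$ for every realization of the PGA.*

Several ingredients come from earlier work. Steps along vectors close to $e_i-e_j$ occur in the Equalizer of Livshitz and Temlyakov (see [T, Section 4]). Small angles are used to slow down projections in [BK]. Placing $f$ in the span of two dictionary elements is a device from [T], also used in [KS]. The function $R$ of Section 3 is obtained by requiring equality in the argument of [KT] and [S], and Section 4 refines that argument. Section 5 is related in spirit to counterexamples for evolution equations with time-dependent forms, such as [F].

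The order $1/K$ in Theorem 1.1 comes from a graph with $4n$ edges and $2^n$ admissible cycles. By passing from one cycle to another, we keep the length of the greedy step constant to relative accuracy $2^{-n}$ while making almost all steps along the same $4n$ vectors.

## 2. General formulas

By a *step along* $g\ne0$ we mean the map $x\mapsto x-\langle x,g\rangle\|g\|^{-2}g$. Its *length* is $|\langle x,g\rangle|/\|g\|$. In this section we describe steps made around a cycle.

Fix $n\ge3$. Let $e_1,\dots,e_n$ be orthonormal, and let $w_1,\dots,w_n$ be orthogonal to all the $e_l$. Reading the indices of $e,w,g$ modulo $n$, we put
$$g_l:=e_l-e_{l+1}+w_l,\qquad \bar w:=\frac1n\sum_{l=1}^n w_l,$$
$$x_m:=x_{m-1}-\sigma_mg_m,\qquad \sigma_m:=\langle x_{m-1},g_m\rangle\|g_m\|^{-2}.$$
The vectors $w_l$ and $x_0$ depend on a parameter $M\to\infty$. We assume that
$$\|w_l\|^2=O(1/M),\quad \|\bar w\|^2\asymp1/M,\quad \langle x_0,w_l\rangle=O(1),\quad\langle x_0,e_l\rangle=O(1),\tag{2.1}$$
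and that, for a fixed $a>0$,
$$(\langle x_0,g_1\rangle,\dots,\langle x_0,g_n\rangle)=a(2,1,\dots,1,0)+o(1).\tag{2.2}$$

**Lemma 2.1.** *Under (2.1) and (2.2), the following statements hold uniformly in $0\le m\le 2M$.*

(i) *We have $\sigma_{m+1}=\langle x_m,\bar w\rangle+o(1)$ and*
$$(\langle x_m,g_{m+1}\rangle,\dots,\langle x_m,g_{m+n}\rangle)=\sigma_{m+1}(2,1,\dots,1,0)+o(1).$$

(ii) *Put $\pi_l:=\langle x_m-\sigma_{m+1}e_{m+1},e_l\rangle$. Then $\pi_l-\pi_{l+1}=\langle x_m,\bar w-w_l\rangle+o(1)$. The sum $\sum_l\langle x_m,e_l\rangle$ does not depend on $m$.*

(iii) *The $n$ sums $S_l:=\sum_{i\le m,\ i\equiv l}\sigma_i$ differ from one another by $O(1)$.*

*Moreover, if $m_0\asymp M$, $m_0\le M$ and $M$ is large, then there is $m_*\in(m_0,m_0+n]$ such that*
$$\sigma_{m_*}\|g_{m_*}\|<\sigma_m\|g_m\|\quad\text{for all }1\le m<m_*.\tag{2.3}$$

*Proof.* Write the Gram matrix of $g_1,\dots,g_n$ as $G=L+U$, with $L$ lower triangular and $U$ strictly upper triangular. Put $\boldsymbol\sigma_t:=(\sigma_{tn+1},\dots,\sigma_{tn+n})$ and $\mathbf 1:=(1,\dots,1)$. By (2.2), $\boldsymbol\sigma_0=a\mathbf 1+o(1)$. For $m>n$, both $x_{m-n}$ and $x_m$ are orthogonal to $g_m$. This gives $\boldsymbol\sigma_{t+1}=Q\boldsymbol\sigma_t$ with $Q:=-L^{-1}U$.

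As $M\to\infty$, the matrix $Q$ tends to the matrix of the recurrence $2\sigma_m=\sigma_{m-1}+\sigma_{m-n+1}$. The limit is stochastic and its last column is positive. Hence its eigenvalue $1$ is simple, and its other eigenvalues lie in the open unit disc. Therefore $Q$ has a simple real eigenvalue $\mu\to1$ with an eigenvector $\mathbf u\to\mathbf 1$, and
$$\boldsymbol\sigma_t=a'\mu^t\mathbf u+o(1)r^t,\qquad a'\to a,\tag{2.4}$$
with a fixed $r<1$.

We have $G\mathbf u=(1-\mu)L\mathbf u$. Since $\sum_l g_l=n\bar w$, multiplication by $\mathbf 1$ gives
$$n^2\|\bar w\|^2+o(1/M)=(1-\mu)(n+o(1)).$$
Thus $1-\mu\asymp1/M$.

By (2.4), consecutive coefficients $\sigma_m$ differ by $o(1)$. For $m<l\le m+n$, the orthogonality of $x_l$ and $g_l$ gives
$$\langle x_m,g_l\rangle=\sum_{i=m+1}^l\sigma_i\langle g_i,g_l\rangle .$$
This proves the second formula in (i). Adding its coordinates proves the first. The formula in (ii) follows from (i) and the definition of $g_l$. The last assertion of (ii) holds because each $g_l$ is orthogonal to $e_1+\dots+e_n$.

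One step changes $\langle x_m,w_l\rangle$ by $O(1/M)$, so these numbers stay bounded. By (ii), the numbers $\langle x_m,e_l\rangle$ are also bounded. Now (iii) follows from $\langle x_0-x_m,e_l\rangle=S_l-S_{l-1}$.

Finally, let $m_*$ be the first index in $(m_0,m_0+n]$ at which $\sigma_m\|g_m\|$ attains its minimum over that interval. By (2.4), $\sigma_{m+n}<\sigma_m$ for $\sqrt M\le m\le2M$. This proves (2.3) for $m\ge\sqrt M$. For $m<\sqrt M$ we have $\sigma_m=a+o(1)$, whereas $\sigma_{m_*}$ stays below $a$ by a positive constant. $\square$

## 3. Specifications

Let $\epsilon>0$ be small, and put $n:=\lceil\log_2(1/\epsilon)\rceil$ and $J:=2^n$. We construct an example with at most $Cn^3/\epsilon$ subspaces and $\|f_m\|\asymp m^{-\beta}$, where
$$\beta:=\alpha+A\epsilon<1/4 .$$
Here $A,A_1,A_2,A_3$ are absolute constants chosen below, and $\epsilon$ is taken small after they are fixed.

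### 3.1 A positive definite function

Put $t_*:=\ln(1+\gamma)$ and define an even function $R$ by
$$R(t):=\begin{cases}(1+\gamma)e^{\alpha t}-\gamma e^{t/2},&0\le t\le t_*,\\ \gamma e^{-t/2},&t\ge t_*.\end{cases}$$
With $x=e^{t/(2+\gamma)}$, the second expression minus the first equals
$$\gamma x^{\gamma/2}\big(x^{-1-\gamma}+x-1-1/\gamma\big).$$
By (1.2), the expression in parentheses has minimum $0$, attained at $t=t_*$. Thus $R$ is continuously differentiable on $(0,\infty)$, and $0<R(t)\le\gamma e^{-|t|/2}$.

We claim that
$$|\alpha R(t)-R'(t)|\le2\alpha e^{t/2},\qquad t\ne0.\tag{3.1}$$
We use the identities $\gamma(1/2-\alpha)=2\alpha$ and $\gamma(1/2+\alpha)=2\alpha(1+\gamma)$. Equality holds in (3.1) on $(0,t_*]$ and on $(-\infty,-t_*]$. On $[t_*,\infty)$ the left side decreases. For $t=-s\in[-t_*,0)$, the ratio of the left side to the right side is $(1+\gamma)e^{s/2}(e^{s/2}-e^{\alpha s})$. This ratio increases with $s$ and equals $1$ at $s=t_*$. The claim follows.

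Since $R'(0+)=-\alpha$, computing $R/4-R''$ as a distribution gives
$$(1/4+\omega^2)\widehat R(\omega)=2\alpha+2(1+\gamma)(1/4-\alpha^2)\int_0^{t_*}e^{\alpha t}\cos\omega t\,dt .$$
Here $2\alpha>0.35$, the factor before the integral lies in $(0,1)$, $t_*<0.79$ and $e^{\alpha t_*}<1.16$. Since $\sin\theta/\theta\ge-1/4$, the integral is at least
$$-t_*/4-t_*(e^{\alpha t_*}-1)/2>-0.27 .$$
Therefore $(1/4+\omega^2)\widehat R(\omega)>0.05$ for all $\omega$.

Next put $R_\epsilon(t):=\max\{R(t)-\epsilon e^{-\alpha|t|},0\}$. Its support is $[-L,L]$, where $L=(2+\gamma)\ln(\gamma/\epsilon)$. The difference $T:=R-R_\epsilon$ equals $\epsilon e^{-\alpha|t|}$ on $[-L,L]$ and $\gamma e^{-|t|/2}$ outside. Hence the measure $T/4-T''$ has total variation $O(\epsilon)$, and $\widehat{R_\epsilon}\ge0$ for small $\epsilon$.

We have $\alpha T-T'=0$ on $(-L,0)$ and $|\alpha T-T'|\le2\alpha\epsilon$ on $(0,L)$. Together with (3.1) and $R_\epsilon\le\gamma e^{t/2}$, this gives, almost everywhere,
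$$|\beta R_\epsilon-R_\epsilon'|\le(2\alpha(1+\epsilon)+\gamma A\epsilon)e^{t/2}\le(2\beta-(0.8A-1)\epsilon)e^{t/2}.$$

Let $\rho$ be the convolution of $R_\epsilon$ with $\epsilon^{-1}\max\{1-|t|/\epsilon,0\}$. It is even and positive definite, and it vanishes for $|t|\ge L+\epsilon$. The measure $R_\epsilon''$ has total variation bounded by an absolute constant. Thus
$$\rho(0)=1+O(\epsilon),\qquad\rho'(0)=0,\qquad|\rho''|\le C/\epsilon,\tag{3.2}$$
$$|\beta\rho(t)-\rho'(t)|\le e^{\epsilon/2}(2\beta-(0.8A-1)\epsilon)e^{t/2}.\tag{3.3}$$

### 3.2 Numerical sequences

Put $\delta:=\epsilon/(A_2n)$, where $A_2\ge1$. Choose vectors $s_j$ in a Hilbert space so that
$$\langle s_i,s_j\rangle=e^{-\beta(i+j)\delta}\rho((i-j)\delta).$$
There is an integer $\ell$ with $2\le\ell\le Cn^2/\epsilon$ such that $s_i\perp s_j$ for $|i-j|\ge\ell$. Let $\{\varphi_j\}$ be an orthonormal system orthogonal to all the $s_i$. Define
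$$B_j:=(A_1\delta^2/\epsilon)^{1/2}e^{-\beta j\delta},\qquad X_j:=s_j+B_{j-1}\varphi_{j-1}+B_j\varphi_j,\qquad\Delta_j:=X_j-X_{j+1},$$
$$E_j:=\tfrac12(\|X_j\|^2-\|X_{j+1}\|^2),\qquad c_j:=e^{-(\beta+1/2)j\delta},\qquad F_j:=E_j/c_j,\qquad M_j:=F_j/c_j .$$
Then $\Delta_j\perp\varphi_j$. Also $E_j=E_0e^{-2\beta j\delta}$ with $E_0=\beta\delta(1+O(\epsilon))$, and $M_j=E_0e^{j\delta}$.

By (3.2), we can fix $A_1$ so that $\|s_j-s_{j+1}\|\le B_j$. Then $\|\Delta_j\|\le2B_j$. The numbers
$$\kappa:=B_j^2/E_j,\qquad y:=\|\Delta_j\|^2/(2E_j)$$
do not depend on $j$, and $\kappa=O(\delta/\epsilon)$. We fix $A_2$ so that
$$0<y\le2\kappa,\qquad\kappa n\le10^{-3}.\tag{3.4}$$

Integration gives
$$\frac{\langle s_i,s_j-s_{j+1}\rangle}{c_iF_j}=\frac1{E_0}\int_0^\delta e^{-\beta t}e^{-(j-i)\delta/2}(\beta\rho-\rho')((j-i)\delta+t)\,dt .$$
The vectors $\varphi$ contribute to $\langle X_i,\Delta_j\rangle$ only when $|i-j|\le2$, and their contribution is then $O(\kappa)c_iF_j$. Hence (3.2) yields
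$$\Big|\frac{\langle X_i,\Delta_j\rangle}{c_iF_j}-1\Big|\le10^{-3},\qquad|i-j|\le2.\tag{3.5}$$
For the other pairs, (3.3) bounds the modulus of this ratio by $(1+O(\epsilon))(2-(0.8A-1)\epsilon/\beta)$. The implied constant does not depend on $A$. We fix $A$ so large that
$$|\langle X_i,\Delta_j\rangle|\le(2-3\epsilon)c_iF_j\quad\text{for all }i,j.\tag{3.6}$$

The residual will move from $X_j$ to $X_{j+1}$ along an arc that bends in the direction $\varphi_j$. To describe the arc, we put, for $0\le\lambda\le1$,
$$U_*(\lambda):=\big(1+2y\kappa^{-1}\lambda(1-\lambda)\big)^{1/2},\qquad\omega_*:=-\kappa U_*' .$$
Then $1\le U_*\le\sqrt2$, $|\omega_*|\le2\kappa$, $|\omega_*'|\le C\kappa$ and $\omega_*(1-\lambda)=-\omega_*(\lambda)$. Moreover,
$$y(1-2\lambda)+\omega_*(\lambda)U_*(\lambda)=0 .$$

Every point of $[-1,1]$ is within $2^{-n}$ of a sum $\sum_{l=1}^n\pm2^{-l}$. For $k=1,\dots,J$ we can therefore choose signs $\theta_{k,l}=\pm1$ such that the numbers
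$$\omega_{k,l}:=2\kappa n2^{-l}\theta_{k,l},\qquad\bar\omega_k:=\frac1n\sum_{l=1}^n\omega_{k,l}$$
satisfy
$$|\bar\omega_k-\omega_*((k-\tfrac12)/J)|\le2\kappa/J,\qquad \bar\omega_{J+1-k}=-\bar\omega_k .$$
Let $U$ be the continuous function with $U(0)=1$ and slope $-\bar\omega_k/\kappa$ on $I_k:=[(k-1)/J,k/J]$. Then $U(1)=1$ and $|U-U_*|\le C/J$. We put $U=1$ outside $[0,1]$. The functions
$$p_k(\lambda):=1+y(1-2\lambda)+\bar\omega_kU(\lambda)$$
satisfy
$$|p_k(\lambda)-1|\le C\kappa/J\le\epsilon/2,\qquad\lambda\in I_k.\tag{3.7}$$

### 3.3 The elements and the steps

We now prescribe a sequence of steps. It consists of *rounds* $j=j_0,j_0+1,\dots$, and each round consists of *stages* $k=1,\dots,J$. From here on $\epsilon$ is fixed and $j_0$ is large. The symbols $o(1)$ and $O(1/M_j)$ refer to $j\to\infty$ and may depend on $\epsilon$. The constants in $O(\epsilon)$ remain absolute.

Put $N:=A_3n$, where $A_3$ is an integer. Take a further orthonormal system, orthogonal to all $s_j$ and $\varphi_j$, consisting of the vectors
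$$e_{j,l}^{\pm}\quad(1\le l\le n),\qquad a_{j,k}\quad(1\le k\le J),\qquad h_{j,k,r}\quad(1\le k\le J,\ 0\le r\le N).$$
We call these vectors *auxiliary*, and we put $e^\pm_{j,n+1}:=e^\pm_{j,1}$.

All residuals of round $j$ will have the form
$$x=(1-\lambda)\widetilde X_j+\lambda X_{j+1}+(u-1)B_j\varphi_j+Z,\qquad\widetilde X_j:=X_j+\eta_jB_{j-1}\varphi_{j-1},\tag{3.8}$$
where $Z$ is a combination of auxiliary vectors. We put $\eta_{j_0}=0$ and assume by induction that $|\eta_j|\le M_j^{-1/2}$. The round begins with $\lambda=0$ and $u=1$. During stage $k$ we will have
$$\operatorname{dist}(\lambda,I_k)=O(1/M_j),\qquad u=U(\lambda)+O(1/M_j).\tag{3.9}$$

Put $\widetilde\Delta_j:=\widetilde X_j-X_{j+1}$. The *edges* of round $j$ are the $4n$ vectors
$$g=e_{j,l}^{\theta}-e_{j,l+1}^{\theta'}+w,\qquad w=\frac{\widetilde\Delta_j}{F_j}+2\kappa n2^{-l}\theta\,\frac{c_j}{B_j}\varphi_j,\qquad\theta,\theta'=\pm1 .\tag{3.10}$$

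We record the inner products needed later. Let $x$ satisfy (3.8) and (3.9) for round $i$, and let $w$ be as in (3.10) for round $j$. If $|i-j|\ge2$, then $x\perp\varphi_j$ and $\varphi_i\perp\widetilde\Delta_j$. So (3.6) gives
$$|\langle x,w\rangle|\le(2-3\epsilon+o(1))c_i,\qquad|i-j|\ge2.\tag{3.11}$$
This bound is uniform in $j$, because the left side vanishes for $|i-j|>\ell$. By (3.4) and (3.5),
$$|\langle x,w\rangle-c_i|\le0.01c_i,\qquad|i-j|\le1.\tag{3.12}$$
Both estimates also hold with $\widetilde\Delta_j/F_j$ in place of $w$. For $i=j$ we have, more precisely,
$$\langle x,w\rangle=c_j\big(1+y(1-2\lambda)+2\kappa n2^{-l}\theta u+o(1)\big).\tag{3.13}$$

We describe stage $k$ of round $j$. We omit the index $j$ from $c,B,F,M$, omit $j,k$ from $a,h$, and write $e_l:=e_{j,l}^{\theta_{k,l}}$ and $e_l':=e_{j,l}^{-\theta_{k,l}}$. Put $\lambda_0:=(k-1)/J$. Determine numbers $\pi_l^0$ by the cyclic relations
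$$\pi_l^0-\pi_{l+1}^0=(\bar\omega_k-\omega_{k,l})U(\lambda_0),\qquad\sum_l\pi_l^0=0,$$
and define
$$W_{j,k}:=c\Big(p_k(\lambda_0)e_1+\sum_l\pi_l^0e_l+\frac12\sum_le_l'+2a\Big).$$
The stage begins with $\lambda=\lambda_0+O(1/M)$ and $Z=W_{j,k}+Z_0$. Here $Z_0$ is the multiple of the last vector $h$ left by the preceding stage, and $Z_0=0$ at the very beginning. The stage has three parts.

**I. The cycle.** We make steps cyclically along the $n$ edges from $e_l$ to $e_{l+1}$, starting with $l=1$. We have $\|\Delta_j\|^2/F^2=2y/M$ and $c^2/B^2=1/(\kappa M)$. These identities, (3.13) and the definition of $W_{j,k}$ show that $x/c$ satisfies (2.1) and (2.2), with the constant $p_k(\lambda_0)$ in (2.2).

A step with coefficient $c\sigma_m$ along the $l$th edge increases $\lambda$ by $\sigma_m/M$ and decreases $u$ by $\sigma_m\omega_{k,l}/(\kappa M)$. By Lemma 2.1(iii), the second relation in (3.9) persists as long as the first one holds. Lemma 2.1(i), (3.13) and (3.7) then give
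$$\sigma_{m+1}=p_k(\lambda)+o(1)\in(1-\epsilon,1+\epsilon).\tag{3.14}$$
Thus $\lambda$ first reaches $k/J$ at some step $m_0\asymp M$ with $m_0\le M$. We take $m_*$ from (2.3) and stop after step $m_*-1$. At that moment
$$0\le\lambda-k/J\le2n/M.\tag{3.15}$$

Since $\sum_l|\bar\omega_k-\omega_{k,l}|\le4\kappa n$, Lemma 2.1(ii) gives $|\pi_l|\le6\kappa n+\epsilon+o(1)\le0.01$. Hence, throughout this part,
$$-0.01c\le\langle x,e_l\rangle\le1.02c,\qquad\langle x,e_l'\rangle=c/2.\tag{3.16}$$

**II. The switch.** By (2.3), we can choose a number $\zeta$ that is larger than the length of the omitted step $m_*$ and smaller than the lengths of all the steps made in Part I. Define
$$\tau:=a\cos\psi-h_0\sin\psi,\qquad2c\cos\psi=\zeta,\qquad 0<\psi<\pi/2 .$$
By (3.14), $\zeta=\sqrt2c(1+O(\epsilon))$ and $\psi=\pi/4+O(\epsilon)$. We make one step along $\tau$, of length $\zeta$. Afterwards $Z=Z'+t_0h_0$, where $Z'\perp h_0$ and $t_0=c\sin2\psi=c(1+O(\epsilon))$.

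**III. The correction.** Let $W^+$ be the vector $W$ of the next stage, and put
$$D:=\begin{cases}Z'-W^+,&k<J,\\ Z'-W^++(1-\lambda)\widetilde\Delta_j,&k=J.\end{cases}$$
The vector $D$ is orthogonal to $\varphi_j$ and to $h_0,\dots,h_N$. Starting from the current residual $x^0$, we define for $r=1,\dots,N$
$$d_r:=t_{r-1}h_{r-1}-t_rh_r+D/N+b_r\varphi_j,\qquad t_r:=1.2c,\qquad x^r:=x^{r-1}-d_r.\tag{3.17}$$
The passage from $x^{r-1}$ to $x^r$ is a step along $d_r$ exactly when $\langle x^r,d_r\rangle=0$, that is, when
$$b_r\big(\langle x^{r-1},\varphi_j\rangle-b_r\big)=t_r^2-\langle x^r,D\rangle/N.\tag{3.18}$$
The right side does not depend on $b_r$.

The auxiliary part of a residual of round $i$ has at most $4n+4$ nonzero coordinates, each of modulus at most $2c_i$. The auxiliary part of $D$ likewise has norm at most $C\sqrt n\,c_j$. Together with (3.11), (3.12) and (3.15), this gives $|\langle x,D\rangle|\le Cnc_ic_j$ with an absolute constant $C$. We fix $A_3$ so that
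$$|\langle x,D\rangle|/N\le10^{-3}c_ic_j\quad\text{for all residuals $x$ of round }i.\tag{3.19}$$

Since $B/c\to\infty$ and $u\ge1-O(\epsilon)$, equation (3.18) has a root with
$$0<b_rB\le1.45c^2.\tag{3.20}$$
We take this root. Each of these $N$ steps changes $u$ by $O(1/M)$, and its length satisfies
$$\|d_r\|\ge(t_{r-1}^2+t_r^2)^{1/2}\ge1.55c.\tag{3.21}$$

At the end of Part III we have $Z=W^++t_Nh_N$, and (3.9) still holds. So the next stage can begin. If $k=J$, then $\lambda=1$ exactly, and the residual has the form (3.8) for round $j+1$ with $\eta_{j+1}=u-1=O(1/M_j)$. For large $j_0$ this is at most $M_{j+1}^{-1/2}$ in modulus, and the induction is complete.

### 3.4 The steps are greedy

Let $x$ be a residual from which a step of round $i$ is made. By (3.14) and (3.21), the prescribed step is longer than $\sqrt2(1-\epsilon)c_i$. In Part III its length is at least $1.55c_i$. We check that every other constructed vector gives a strictly shorter step.

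**Edges.** Let $g$ be an edge of round $j$. Note that $\|g\|\ge\sqrt2$. The coordinates $\langle x,e_{j,l}^\pm\rangle$ vanish outside round $j$ and the last correction of round $j-1$. Thus (3.11) settles the case $|i-j|\ge2$.

Let $|i-j|\le1$. In Part III, the coordinates $\langle x,e_{j,l}^\pm\rangle$ are convex combinations of zero and of values allowed by (3.16). By (3.12), the step along $g$ has length at most $2.04c_i/\sqrt2<1.55c_i$.

In Parts I and II there are three cases.

- If $j\ne i$, then $|\langle x,g\rangle|\le1.01c_i$.
- If $j=i$ and $g$ is not in the current cycle, then one of its endpoints is some $e_l'$. By (3.12) and (3.16), $|\langle x,g\rangle|\le1.53c_i$.
- If $g$ is in the current cycle but is not its next edge, then $|\langle x,g\rangle|\le1.1c_i$ by Lemma 2.1(i).

The next edge of the cycle is the prescribed vector in Part I. In Part II it gives a step shorter than $\zeta$.

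**Switches.** A switch $\tau$ has a nonzero inner product with the residual only during its own stage and the preceding correction. In Part I of its stage this inner product equals $\zeta$, which is less than the lengths of all steps made there. During the two corrections its modulus is at most $\zeta<1.55c_i$.

**Corrections.** Let $d_r$ belong to round $j$, and let $x\ne x^{r-1}$. If $|i-j|\ge3$, only the term $D/N$ contributes to $\langle x,d_r\rangle$, and (3.19) suffices. If $|i-j|\le2$, we use the relations
$$\langle x,h_{r-1}\rangle=0,\qquad0\le\langle x,h_r\rangle\le t_r,\qquad-10^{-3}B_j\le\langle x,\varphi_j\rangle\le1.42B_j .$$
With (3.17), (3.19) and (3.20), they give $|\langle x,d_r\rangle|\le2.07c_j^2$. By (3.21), the step along $d_r$ has length at most $1.34c_j\le1.35c_i$.

### 3.5 The subspaces

Each residual and each constructed vector of round $j$ is a combination of $s_j$, $s_{j+1}$, and of vectors $\varphi$ and auxiliary vectors with first index $j-1$, $j$ or $j+1$. Two such combinations from rounds $i$ and $j$ are orthogonal when $|i-j|>\ell$. If one of them involves no vector $s$, they are already orthogonal when $|i-j|>2$.

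Number the constructed vectors in the same way in every round. Only the $4n$ edges and the $N$ vectors of the last correction involve the vectors $s$. For each of these positions, we put into one class the vectors whose rounds are congruent modulo $2\ell+1$. For each of the remaining positions, of which there are at most $J(N+1)$, we do the same modulo $5$. Let the subspaces $V_i$ be the closed spans of the classes.

Each class is an orthogonal system, and every residual is orthogonal to all members of the class except at most one. Hence subtracting from a residual its projection onto $V_i$ is either trivial or a step along a single constructed vector. By Section 3.4, the prescribed sequence is the unique sequence of residuals in (1.4).

Let $f:=X_{j_0}+W_{j_0,1}$ be the initial residual. Take a new unit vector $e_*$ orthogonal to everything above, and add the two lines spanned by $e_*$ and $e_*+\eta f$. The residuals of rounds $j>j_0+\ell$ are orthogonal to $f$. Therefore, for small $\eta>0$, the new lines are never selected. Let $H$ be the closed span of all our subspaces. Then $f$ is a combination of two elements of the resulting dictionary, and the number of subspaces is at most
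$$(4n+N)(2\ell+1)+5J(N+1)+2\le Cn^3/\epsilon .$$

Round $j$ has $\asymp e^{j\delta}$ steps, and its residuals have norms $\asymp e^{-\beta j\delta}$. Thus $\|f_m\|\asymp m^{-\beta}$.

Given a large $K$, take $\epsilon=C'(\ln K)^3/K$ with $C'$ a sufficiently large absolute constant. Then at most $K$ subspaces are used. Repeating a subspace does not change the dictionary, so Theorem 1.1 is proved. $\square$

## 4. Proof of Theorem 1.2

Let $|f|_{\mathcal A_1(\mathcal D)}=1$. For a number $N\ge100$ to be chosen later, put
$$a_k:=\|f_k\|^2,\qquad q_k:=\|f_k-f_{k+1}\|\le1,\qquad b_k:=N+q_0+\dots+q_{k-1}.$$
Then $a_{k+1}=a_k-q_k^2$ and $|f_k|_{\mathcal A_1(\mathcal D)}\le b_k$. Consequently $\langle f_k,f_n\rangle\le b_kq_n$ for all $k$ and $n$, and in particular $a_k\le b_kq_k$.

Since $f_{k+1}\perp V_{i_k}$, we have for $n>k$
$$a_{k+1}=\langle f_{k+1},f_n\rangle+\sum_{k<l<n}\langle f_{k+1},f_l-f_{l+1}\rangle\le b_{k+1}q_n+q_{k+1}\sum_{k<l<n,\ i_l\ne i_k}q_l.\tag{4.1}$$
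The restriction $i_l\ne i_k$ is the source of the gain over [S].

For $u\in[b_k,b_{k+1})$ define
$$q(u):=q_k,\qquad q^+(u):=q_{k+1},\qquad i(u):=i_k,\qquad a(u):=a_k-q_k(u-b_k).$$
For $u\ge b_\infty:=\sup_k b_k$ put $q(u):=0$ and $i(u):=1$. Let $x:=(1+\gamma)^{1/(2+\gamma)}$. Then $1.27<x<1.28$, and $x^{-\gamma-1}+x-1=1/\gamma$ by (1.2). Denote by $w(u)$ the measure of the set $\{v\in[u,xu]:i(v)=i(u)\}$.

For $u\in[b_k,b_{k+1})$ we have $xu\ge b_{k+1}$. Apply (4.1) with the index $n$ for which $xu\in[b_n,b_{n+1})$. If $xu\ge b_\infty$, let $n\to\infty$ instead and use $q_n\to0$. In both cases
$$a_{k+1}\le(u+1)q(xu)+q^+(u)\big((x-1)u-w(u)\big).$$
Since $q^+(u)\ge a_{k+1}/(2u)$ and $a(u)\le a_{k+1}+q(u)$, we obtain
$$a(u)+\frac{a(u)w(u)}{2u}\le(u+1)q(xu)+(x-1)uq^+(u)+2q(u).\tag{4.2}$$

Let $\gamma<\nu\le1.22$. We multiply (4.2) by $u^{\nu-1}$ and integrate over $[N,b_m]$. Put $I:=\int_N^{b_m}q(u)u^\nu du$. Integration by parts gives
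$$\int_N^{b_m}a(u)u^{\nu-1}du=\nu^{-1}(a_mb_m^\nu-a_0N^\nu+I).\tag{4.3}$$

For the second term on the left of (4.2), let $J_r:=[Nx^r,Nx^{r+1})$. By the Cauchy inequality,
$$\int_{J_r}w(u)\,du\ge\frac12\sum_{i=1}^K\big|\{u\in J_r:i(u)=i\}\big|^2\ge\frac{|J_r|^2}{2K}.$$
If $J_r\subset[N,b_m]$, then $a(u)\ge\int_{J_{r+1}}q$ for $u\in J_r$. The corresponding intervals $J_{r+1}$ cover $[xN,b_m]$. Hence, with an absolute constant $0<c_1\le0.04$,
$$\frac12\int_N^{b_m}a(u)w(u)u^{\nu-2}du\ge\frac{c_1}K\big(I-(xN)^\nu\big).\tag{4.4}$$

For the right side of (4.2), a change of variable gives
$$\int_N^{b_m}q(xu)u^\nu du\le x^{-\nu-1}\Big(I+b_m^\nu\big((1+1/N)^\nu q_m^2+x^\nu a_{m+1}\big)\Big).$$
The inequality $2q_kq_{k+1}\le q_k^2+q_{k+1}^2$ gives
$$\int_N^{b_m}q^+(u)u^\nu du\le(1+1/N)^\nu I+\tfrac12q_m^2b_m^\nu .$$
We have $x^{-1}<0.79$, $x^{-\nu-1}+(x-1)/2<0.76$ and $a_m=q_m^2+a_{m+1}$. Thus the integrated right side of (4.2) is at most
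$$(1/\gamma+C/N)I+0.8a_mb_m^\nu .$$

Combining this bound with (4.3) and (4.4), we find
$$\Big(\frac1\nu-0.8\Big)a_mb_m^\nu+\Big(\frac1\nu-\frac1\gamma+\frac{c_1}K-\frac CN\Big)I\le C'N^\nu .$$
Take $\nu:=\gamma+c_1/(2K)$ and $N:=\max\{100,2CK/c_1\}$. The coefficient of $I$ is then nonnegative, and $1/\nu>0.81$. Therefore $a_m\le C(K)b_m^{-\nu}$.

Since $q_m\ge a_m/b_m$, it follows that
$$a_{m+1}\le a_m-c(K)a_m^{2+2/\nu}.$$
So $a_m^{-1-2/\nu}$ increases by at least a fixed positive amount at each step, as long as the residual is nonzero. This gives $\|f_m\|\le C(K)m^{-\nu/(2(2+\nu))}$. It remains to note that $\nu/(2(2+\nu))\ge\alpha+c/K$. $\square$

## 5. Proof of Theorem 1.3

### 5.1 The subspaces

Let $\{e_k\}_{k\ge1}$ be the standard basis of $\ell_2$, and put $a:=3/5$. For $\sigma\in\{0,1\}$ define
$$(C_\sigma p)_k:=\begin{cases}p_k-a(p_{k+1}+p_{k+3}),&k\equiv\sigma\pmod2,\\ 5^{-1/2}p_k,&k\not\equiv\sigma\pmod2.\end{cases}$$
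These operators are block triangular with respect to the even and odd coordinates, so they are bounded and invertible. Put $G_\sigma:=C_\sigma^*C_\sigma$ and $G_\sigma[p]:=\langle G_\sigma p,p\rangle$. For $k\equiv\sigma\pmod 2$ we have
$$G_\sigma e_k=e_k-a(e_{k+1}+e_{k+3}),\qquad G_\sigma[e_k]=1,\qquad G_{1-\sigma}[e_k]\le23/25.\tag{5.1}$$

Put $S_0:=C_0$ and $S_1:=|C_1C_0^{-1}|C_0$, where $|T|=(T^*T)^{1/2}$. Then $S_\sigma^*S_\sigma=G_\sigma$. There is also $\omega\in(0,1)$ such that
$$\langle S_0p,S_1p\rangle\ge\omega\max_\sigma\|S_\sigma p\|^2\quad\text{for all }p.\tag{5.2}$$

Let $\lambda>0$ be small. Unless stated otherwise, the constants below do not depend on $\lambda$ or $k$. Put $\Lambda:=\operatorname{diag}(\lambda^k)$ and $B_\sigma:=S_\sigma\Lambda^{1/2}$, so that $\|B_\sigma\|^2=O(\lambda)$. Choose isometries $J_0,J_1$ from $\ell_2$ into $F:=\ell_2\oplus\ell_2$ with $J_0^*J_1=\omega I$. In $H:=\ell_2\oplus F$, let $V_2:=0\oplus F$. For $\sigma=0,1$, let $V_\sigma$ be the range of the isometry
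$$y\mapsto B_\sigma^*y\oplus J_\sigma(I-B_\sigma B_\sigma^*)^{1/2}y .$$
The sum of the three subspaces contains $s\oplus0$ for every finitely supported $s$. In particular, it is dense.

From a residual $s\oplus0\ne0$, the PGA selects a subspace $V_\sigma$ for which $y:=B_\sigma s$ has the largest norm. After this step, the projection onto $V_2$ has norm $(1+O(\lambda))\|y\|$. By (5.2), the projection onto $V_{1-\sigma}$ has norm
$$\|B_{1-\sigma}s-\omega y\|+O(\lambda)\|y\|\le\big((1-\omega^2)^{1/2}+O(\lambda)\big)\|y\| .$$
So for small $\lambda$ the next step uses $V_2$.

Put $z:=\Lambda^{-1/2}s$ and $p:=\Lambda^{1/2}s=\Lambda z$. Each pair of steps then acts by
$$z\mapsto z-G_\sigma p,\qquad G_\sigma[p]=\max\{G_0[p],G_1[p]\}.\tag{5.3}$$

### 5.2 One scale

Subscripts such as $<k$ denote restriction to the indicated coordinates.

**Lemma 5.1.** *Let $\lambda$ be sufficiently small. Suppose that $\Gamma>0$ and*
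$$\|z_{\ge k}\|\le\Gamma,\qquad\|s_{<k}\|^2\le\lambda^{k+1/2}\Gamma^2.\tag{5.4}$$
*Then the vectors $z',s'$ obtained after any $\lceil\lambda^{-k-1/4}\rceil$ iterations of (5.3) satisfy*
$$z'_{>k}=z_{>k}+az_k(e_{k+1}+e_{k+3})+O(\lambda^{1/8}\Gamma),\qquad\|s'_{\le k}\|^2\le C\lambda^{k+2}\Gamma^2 .$$

*Proof.* Consider an initial run of iterations, each of which starts from a vector with $\|z_{>k}\|\le4\Gamma$. All sums below are taken over this run. During the run, $\|p_{>k}\|\le4\lambda^{k+1}\Gamma$.

One iteration changes $\|s_{\le k}\|^2$ by at most
$$-2\langle G_\sigma p,p_{\le k}\rangle+C\lambda\|p\|^2\le-c\|p_{\le k}\|^2+C\|p_{>k}\|^2 .$$
Also $\|p_{\le k}\|^2\ge\lambda^k\|s_{\le k}\|^2$. Hence, after $t$ iterations,
$$\|s_{\le k}\|^2\le\big(2e^{-ct\lambda^k}+C\lambda^2\big)\lambda^k\Gamma^2,\qquad\sum\|p\|^2\le C\lambda^k\Gamma^2.\tag{5.5}$$

Let $\chi=0$ if the selected $\sigma$ has the parity of $k$, and $\chi=1$ otherwise. For the index $\tau\equiv k$ we have $G_\tau[p_{\le k}]\ge p_k^2$. The greedy rule therefore gives
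$$G_\sigma[p_{\le k}]\ge p_k^2-C\|p_{>k}\|\|p\| .$$
We combine this with (5.1) and the identity
$$2\langle G_\sigma p_{\le k},p_{<k}\rangle=G_\sigma[p_{\le k}]-p_k^2G_\sigma[e_k]+G_\sigma[p_{<k}].$$
It follows that one iteration changes $\|s_{<k}\|^2$ by at most
$$-c\big(\|p_{<k}\|^2+\chi p_k^2\big)+C\|p_{>k}\|\|p\|+C\lambda\|p\|^2 .$$

Summing and using (5.4), (5.5) and the Cauchy inequality, we get
$$\sum\big(\|p_{<k}\|^2+\chi p_k^2\big)\le C\lambda^{k+1/2}\Gamma^2 .$$
Another application of the Cauchy inequality gives
$$\sum\big(\|p_{<k}\|+\chi|p_k|+\|p_{>k}\|\big)\le C\lambda^{1/8}\Gamma .$$

By (5.1) and (5.3), the vector $z''$ at the end of the run is therefore related to the initial vector $z$ by
$$z''=z-\Big(\sum p_k\Big)\big(e_k-a(e_{k+1}+e_{k+3})\big)+O(\lambda^{1/8}\Gamma).$$
Eliminating $\sum p_k$, we obtain
$$z''_{>k}=z_{>k}+a(z_k-z_k'')(e_{k+1}+e_{k+3})+O(\lambda^{1/8}\Gamma).$$

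By (5.5), $|z_k''|\le2\Gamma$, and so $\|z_{>k}''\|<4\Gamma$. By induction, the run includes all the iterations. At its end, (5.5) gives the required bound for $s'_{\le k}$, and hence $|z_k'|\le C\lambda\Gamma$. $\square$

### 5.3 Iteration over the scales

Lemma 5.1 says that the tail $v=(z_k,z_{k+1},\dots)$ is replaced by $Tv+O(\lambda^{1/8}\Gamma)$, where
$$T(v_0,v_1,\dots):=(v_1+av_0,\ v_2,\ v_3+av_0,\ v_4,\ v_5,\dots).$$
The operator $T$ is block triangular. One diagonal block is the backward shift. The other acts on the first three coordinates and has characteristic polynomial $\xi^3-a\xi^2-a$. This polynomial has exactly one real root $\xi_0$, and $\xi_0>1.09$. Its other two roots have modulus $(a/\xi_0)^{1/2}<1$.

Thus $\ell_2=\mathbb Rw\oplus E$, where $Tw=\xi_0w$, the vector $w$ is finitely supported with $w_0=1$, and $E$ is an invariant subspace on which $T$ has spectral radius at most $1$. Choose an equivalent norm on $E$ with $\|Ty\|_E\le1.01\|y\|_E$. Next choose $\theta>0$ and $C_0$ such that every vector
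$$v=tw+y,\qquad t>0,\quad y\in E,\quad\|y\|_E\le\theta t,\tag{5.6}$$
satisfies $v_0\ge t/2$ and $\|v\|\le C_0t$.

Suppose that the tail has the form (5.6) and that (5.4) holds with $\Gamma=C_0t$. For small $\lambda$, Lemma 5.1 produces a new tail $t'w+y'$ with
$$t'\ge1.05t,\qquad\|y'\|_E\le\big(1.01\theta+O(\lambda^{1/8})\big)t\le\theta t'.$$
The lemma also gives (5.4) for $k+1$ with $\Gamma=C_0t'$.

Fix such a $\lambda$, and start with $k=1$ and $(z_1,z_2,\dots)=w$. The element $f=\Lambda^{1/2}z\oplus0$ belongs to $\mathcal A_1(\mathcal D)$. In any realization of the PGA, the $k$th application of Lemma 5.1, $k\ge2$, begins after $m_k\asymp\lambda^{-k}$ steps, with constants now depending on $\lambda$. At that moment
$$\|f_{m_k}\|\ge\lambda^{k/2}|z_k|\ge\tfrac12\lambda^{k/2}(1.05)^{k-1}.$$
Since $\|f_m\|$ is nonincreasing, (1.3) holds with
$$\beta=\frac12-\frac{\ln1.05}{\ln(1/\lambda)}<\frac12 .\qquad\square$$

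**Remark 5.1.** We have not determined the exact logarithmic factor in (1.5) or the value of $\alpha_3$. Theorem 1.2 is aimed at large $K$, and we do not claim that it improves the estimate of [BB] for $K=3$.

## References

[BB] P.A. Borodin and L.Sh. Burusheva, *A convergence rate estimate for remotest projections on three subspaces*, Funct. Anal. Appl. **57** (2023), 164–168.

[BK] P.A. Borodin and E. Kopecká, *Alternating projections, remotest projections, and greedy approximation*, J. Approx. Theory **260** (2020); arXiv:1911.06176.

[DT] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[F] S. Fackler, *J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms*, arXiv:1601.08012.

[KS] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, IEEE Trans. Inform. Theory **71** (2025), no. 7; arXiv:2307.07679.

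[KT] S.V. Konyagin and V.N. Temlyakov, *Rate of convergence of Pure Greedy Algorithm*, East J. Approx. **5** (1999), 493–499.

[L1] E.D. Livshitz, *On the rate of convergence of greedy algorithm*, manuscript (2000), as cited in [T].

[L2] E.D. Livshits, *Lower bounds for the rate of convergence of greedy algorithms*, Izv. Math. **73** (2009), 1197–1215.

[LT] E.D. Livshitz and V.N. Temlyakov, *Two lower estimates in greedy approximation*, Constr. Approx. **19** (2003), 509–523.

[RZ] S. Reich and R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, arXiv:2205.13843.

[S] A.V. Sil'nichenko, *Rate of convergence of greedy algorithms*, Math. Notes **76** (2004), 582–586.

[T] V.N. Temlyakov, *Two lower estimates in greedy approximation*, IMI Preprint 2001:07, University of South Carolina.
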